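# A Short Proof of Exponential Convergence of Sample Average Stationary Points for CVaR Approximated Joint Chance Constraints with Light Tails

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun, Xu and Wang proved that stationary points of the sample average approximation of a CVaR approximated joint chance constrained problem converge at an exponential rate. We give a short proof of this theorem. Linearizing the smooth pieces inside the maximum turns the Karush–Kuhn–Tucker (KKT) system into a family of scalar inequalities with continuous integrands. One finite covering and Markov's inequality then give the rate. We assume that the data are continuously differentiable in the decision variable, that an envelope of the constraint functions and their gradients has an exponential moment, and, as in the original theorem, that the KKT pairs considered lie in a compact set. The original hypotheses imply these conditions. The argument also applies to the DC-approximation.

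**Keywords** Joint chance constraints · CVaR · Sample average approximation · Linearization · Stationary point · Exponential convergence

## 1 Introduction

A joint chance constraint is often replaced by a bound on Conditional Value at Risk (CVaR) [2, 3], and the resulting expectation by a sample average. For nonconvex data, a solver applied to this sample average approximation (SAA) typically returns only a stationary point. The main theorem of Sun, Xu and Wang [1, Theorem 4.3] states that the probability of such a point lying at distance at least $\epsilon$ from the true stationary set decays exponentially with the sample size.

The obstacle is that the KKT system contains a subdifferential which is discontinuous in the decision variable. In [1], a measure estimate from [4] is used to show that the Clarke derivative is almost H-calm. A uniform large deviation theorem for such functions, whose proof is left to a preprint, is then combined with Hörmander's formula. A second large deviation theorem and a stability lemma for generalized equations, both from [5], complete the argument.

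Several other tools are available. Laws of large numbers for enlarged subdifferentials or for graphs give almost sure consistency [6–8], and Norkin and Wets [9] give concentration inequalities for bounded set-valued mappings. Davis and Drusvyatskiy [10] obtain finite sample graphical bounds for weakly convex functions through Moreau envelopes, without any density assumption. Uniform convergence of subdifferentials holds under additional structure [11, 12], but can fail even for the positive part of a smooth random function [13]. A proof of [1, Theorem 4.3] along these lines has two stages: approximate a set-valued mapping, and then transfer the approximation to its zeros.

Our proof needs neither stage. We rewrite the KKT system exactly as a family of inequalities with *continuous* integrands (Proposition 3.1). A point that is not a KKT pair violates one of them, and sampling is exponentially unlikely to repair that violation anywhere near the point (Lemma 4.1). The theorem follows by compactness. Besides the compactness assumption of [1], we need only first derivatives and an exponential moment. The second derivatives, continuous distribution, transversality and bounded support assumed in [1] are not required.

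Both ingredients are old. Linearization inside a maximum underlies the optimality functions of Pshenichnyi and Polak; see [14]. Royset [15] uses optimality functions in stochastic programming, and Duchi and Ruan [16] use convex linearized models under an expectation. The works closest in spirit are [10, 15], which also measure stationarity by a continuous quantity. Lemma 4.1 is Wald's covering argument [17] followed by the Cramér–Chernoff bound [18], a familiar combination in statistics. Our contribution is to show that these ingredients alone prove the theorem.

Section 2 states the problem and compares the hypotheses. Section 3 reformulates the optimality conditions. Section 4 proves the convergence theorems, numbered as their counterparts in [1]. The main result, Theorem 4.3, depends only on Proposition 3.1 and Lemma 4.1. Section 5 treats the DC-approximation, and Sect. 6 concludes.

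## 2 Preliminaries

### 2.1 Notation

We write $a_+:=\max(a,0)$ and $\mathbb D(A,B):=\sup_{a\in A}\operatorname{dist}(a,B)$, with $\operatorname{dist}(a,\emptyset):=\infty$. The normal cone to a closed convex set $Z$ is $\mathcal N_Z$; it is empty outside $Z$. The symbol $\partial$ denotes the Clarke subdifferential, which for convex functions is the usual one. The expectation of a random set is Aumann's, that is, the set of expectations of its integrable selections. If an event is not measurable, our bounds apply to its outer probability.

We use three textbook rules of subdifferential calculus.

- **(C1)** The subdifferential of a maximum of finitely many $C^1$ functions is the convex hull of the gradients of the active functions [19, Proposition 2.3.12].
- **(C2)** A finite convex function $\psi$ on $\mathbb R^p$ attains its minimum over a closed convex set $Z$ at $z$ iff $0\in\partial\psi(z)+\mathcal N_Z(z)$ [20, Theorem 27.4].
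- **(C3)** If $\psi(\cdot,\xi)$ is convex and Lipschitz on $\mathbb R^p$ with an integrable modulus, and $\psi(d,\cdot)$ is integrable for each $d$, then $\partial_d\mathbb E[\psi(d,\xi)]=\mathbb E[\partial_d\psi(d,\xi)]$ [19, Theorem 2.7.2].

### 2.2 Problem Statement

Let $\mathcal X\subset\mathbb R^n$ be nonempty, convex and compact, let $\alpha\in(0,1)$, and let $\xi$ be a random vector with distribution $P$ and support $\Xi\subset\mathbb R^k$. The functions $f$ and $c_i(\cdot,\xi)$, $i=1,\dots,m$, are continuously differentiable on $\mathbb R^n$, and each $c_i(x,\cdot)$ is measurable. Put $c:=\max_i c_i$.

For $z=(x,\eta)\in Z:=\mathcal X\times\mathbb R$, define $F(z):=f(x)$ and
$$
h_0(z,\xi):=\eta,\qquad h_i(z,\xi):=\eta+\frac{c_i(x,\xi)-\eta}{\alpha}\quad(1\le i\le m),
$$
$$
h(z,\xi):=\max_{0\le i\le m}h_i(z,\xi)=\eta+\frac1\alpha\big(c(x,\xi)-\eta\big)_+ .
$$
Let $P_N$ be the empirical distribution of an i.i.d. sample $\xi^1,\dots,\xi^N$ from $P$. For $Q\in\{P,P_N\}$, consider
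$$
\min_{z\in Z}F(z)\quad\text{s.t.}\quad \mathbb E_Q[h(z,\xi)]\le0. \tag{1}
$$
For $Q=P$, this is the CVaR approximation of the problem with chance constraint $\operatorname{Prob}\{c(x,\xi)\le0\}\ge1-\alpha$. For $Q=P_N$, it is the SAA problem. We write $\mathbb E$ and $\mathbb E_N$ for the two expectations, and $H$ and $H_N$ for the two constraint functions.

Our assumptions concern the envelope
$$
L(\xi):=1+\max_{x\in\mathcal X}\Big(c(x,\xi)_++\max_{1\le i\le m}\|\nabla_xc_i(x,\xi)\|\Big).
$$
The definitions give, for $z\in Z$,
$$
|h(z,\xi)|\le \frac{L(\xi)+2|\eta|}{\alpha},\qquad \|\nabla_z h_i(z,\xi)\|\le \frac{L(\xi)}{\alpha}. \tag{2}
$$

**Assumption 2.1** $\mathbb E[L(\xi)]<\infty$.

**Assumption 2.2** $\mathbb E[e^{\tau L(\xi)}]<\infty$ for some $\tau>0$.

The second assumption implies the first.

**Remark 2.1** The hypotheses of [1, Theorems 4.2 and 4.3] include the following.

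- **(a)** The support $\Xi$ is bounded, and each $c_i$ is continuously differentiable in $(x,\xi)$.
- **(b)** For almost every $\xi$, each $c_i(\cdot,\xi)$ is twice continuously differentiable. These functions and their gradients satisfy Lipschitz conditions with integrable modulus.
- **(c)** The vector $\xi$ is continuously distributed. For $i\ne j$, the set of $\xi\in\Xi$ with $h_i(z,\xi)=h_j(z,\xi)=h(z,\xi)$ is compact, and $\nabla_\xi(h_i-h_j)(z,\xi)\neq0$ on it.

Under (a), $c_i$ and $\nabla_xc_i$ are continuous on the compact set $\mathcal X\times\Xi$. Hence $L$ is bounded on $\Xi$, so (a) alone implies Assumption 2.2. That assumption also covers the Gaussian test problem of [1, Sect. 6] on any compact convex $\mathcal X$. There the support is unbounded, but $L(\xi)\le C(1+\|\xi\|^2)$.

## 3 Optimality Conditions

Let $V:=Z\times\mathbb R_+$. Following [1], we call $w=(z,\lambda)\in V$ a *weak KKT pair* of (1) if
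$$
\begin{cases}
0\in\nabla F(z)+\lambda\,\mathbb E_Q[\partial_z h(z,\xi)]+\mathcal N_Z(z),\\
0\le-\mathbb E_Q[h(z,\xi)]\perp\lambda\ge0 .
\end{cases} \tag{3}
$$
For $Q=P$ and $Q=P_N$, these are systems (9) and (12) of [1]. Denote their solution sets by $S$ and $S_N$. The set of *weak Clarke stationary points* of the true problem is
$$
Z^*:=\{z:(z,\lambda)\in S\text{ for some }\lambda\}.
$$

Linearize each piece of $h$, but keep the maximum:
$$
\ell(z,d,\xi):=\max_{0\le i\le m}\big\{h_i(z,\xi)+\nabla_zh_i(z,\xi)^Td\big\}.
$$
The maximum runs over all indices, active or not, so $\ell$ is continuous in $(z,d)$. It is convex and $L(\xi)/\alpha$-Lipschitz in $d$. By (C1),
$$
\ell(z,0,\xi)=h(z,\xi),\qquad \partial_d\ell(z,0,\xi)=\partial_zh(z,\xi). \tag{4}
$$
For $w=(z,\lambda)$ and $v=(y,\mu)$ in $V$, define
$$
\varphi_v(w,\xi):=\nabla F(z)^T(y-z)+\lambda\,\ell(z,y-z,\xi)-\mu\,h(z,\xi). \tag{5}
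$$

**Proposition 3.1** *Let Assumption 2.1 hold and $Q\in\{P,P_N\}$. A point $w\in V$ satisfies* (3) *iff*
$$
\mathbb E_Q[\varphi_v(w,\xi)]\ge0\quad\text{for all }v\in V. \tag{6}
$$

*Proof* Put $b:=\mathbb E_Q[h(z,\xi)]$ and
$$
\psi(y):=\nabla F(z)^T(y-z)+\lambda\,\mathbb E_Q[\ell(z,y-z,\xi)].
$$
The left side of (6) is $\psi(y)-\mu b$. The function $\psi$ is finite and convex. By (4) and (C3),
$$
\psi(z)=\lambda b,\qquad \partial\psi(z)=\nabla F(z)+\lambda\,\mathbb E_Q[\partial_zh(z,\xi)].
$$
By (C2), system (3) therefore says that $z$ minimizes $\psi$ over $Z$, that $b\le0$, and that $\lambda b=0$. These conditions give $\psi(y)-\mu b\ge\psi(z)=0$, which is (6).

Conversely, (6) with $y=z$ gives $(\lambda-\mu)b\ge0$ for all $\mu\ge0$. Hence $b\le0$ and $\lambda b=0$. Then (6) with $\mu=0$ gives $\psi(y)\ge0=\psi(z)$ for all $y\in Z$. □

## 4 Convergence Analysis

Let $K$ be a compact subset of a Euclidean space. Call a function $\varphi(w,\xi)$ *admissible on $K$* if it is continuous in $w\in K$, measurable in $\xi$, and bounded in absolute value by a constant multiple of $L(\xi)$. The constant may depend on $\varphi$. By (2) and $L\ge1$, each function (5) is admissible on every compact subset of $V$.

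**Lemma 4.1** *Let Assumption 2.1 hold, and let $\Phi$ be a family of admissible functions on $K$. Suppose that for every $w\in K$ there is $\varphi\in\Phi$ with $\mathbb E[\varphi(w,\xi)]<0$. Let $B_N$ be the event*
$$
\text{there is } w\in K \text{ such that } \mathbb E_N[\varphi(w,\xi)]\ge0\text{ for all }\varphi\in\Phi .
$$
*Then*

(i) *with probability one (w.p.1), only finitely many $B_N$ occur;*

(ii) *under Assumption 2.2, there are $C,\beta>0$ such that $\operatorname{Prob}(B_N)\le Ce^{-\beta N}$ for all $N\ge1$.*

*Proof* We may assume $K\neq\emptyset$. Fix $w\in K$ and choose $\varphi\in\Phi$ with negative mean at $w$. For an open ball $U$ centered at $w$, put
$$
Y(\xi):=\sup_{w'\in U\cap K}\varphi(w',\xi).
$$
This function is measurable, since the supremum may be taken over a countable dense subset. As the radius tends to zero, $Y(\xi)\to\varphi(w,\xi)$. By dominated convergence, $\mathbb E[Y]<0$ for some radius.

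Cover $K$ by finitely many such balls, with associated functions $Y_1,\dots,Y_r$. A point witnessing $B_N$ lies in one of the balls, so
$$
B_N\subset\bigcup_{s=1}^r\Big\{\sum_{j=1}^NY_s(\xi^j)\ge0\Big\}. \tag{7}
$$

Part (i). Apply the strong law of large numbers to $Y_1,\dots,Y_r$.

Part (ii). Each function $t\mapsto\mathbb E[e^{tY_s}]$ is finite near $0$, with value $1$ and derivative $\mathbb E[Y_s]<0$ at $0$. Hence there are $t,\beta>0$ with $\mathbb E[e^{tY_s}]\le e^{-\beta}$ for all $s$. By Markov's inequality and independence, each event in the union (7) has probability at most $(\mathbb E[e^{tY_s}])^N\le e^{-\beta N}$. Take $C=r$. □

### 4.1 Almost Sure Convergence

We first recover the convergence assertion of [1, Theorem 4.1] under Assumption 2.1. The standing assumption in [1] asks only for integrability at each $x$, but the proof there also invokes an integrable bound.

**Theorem 4.1** *Let Assumption 2.1 hold. Then w.p.1 every cluster point of every sequence $w_N\in S_N$ belongs to $S$.*

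*Proof* Each function $w\mapsto\mathbb E[\varphi_v(w,\xi)]$ is continuous by dominated convergence, so $S$ is closed by Proposition 3.1. For $p=1,2,\dots$, let
$$
K_p:=\{w\in V:\|w\|\le p,\ \operatorname{dist}(w,S)\ge1/p\}.
$$
By Proposition 3.1 and Lemma 4.1(i), w.p.1 each $K_p$ meets $S_N$ for only finitely many $N$. A sequence with a cluster point outside $S$ would enter some $K_p$ infinitely often. □

### 4.2 Exponential Rate of Convergence

In [1], the rate for stationary points is deduced from uniform bounds on the residuals
$$
R_1^N(z,\lambda):=\lambda\,\mathbb D\big(\mathbb E_N[\partial_zh(z,\xi)],\,\mathbb E[\partial_zh(z,\xi)]\big),
$$
$$
R_2^N(z,\lambda):=\big|\max(-H_N(z),\lambda)-\max(-H(z),\lambda)\big|.
$$
Here we have cancelled the gradient of the objective, which appears in both arguments of $\mathbb D$ in [1]. Our proof of Theorem 4.3 does not use these bounds. We include them because they follow from the same lemma.

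**Theorem 4.2** *Let Assumption 2.2 hold, and let $\mathcal Z\times\Lambda\subset V$ be nonempty and compact. Suppose that, for each fixed $z\in\mathcal Z$, w.p.1 exactly one index attains the maximum defining $h(z,\xi)$. Then for every $\epsilon>0$ there are $C(\epsilon),\beta(\epsilon)>0$ such that*
$$
\operatorname{Prob}\Big\{\sup_{\mathcal Z\times\Lambda}\max(R_1^N,R_2^N)\ge\epsilon\Big\}\le C(\epsilon)e^{-N\beta(\epsilon)}\qquad(N\ge1).
$$

*Proof* For $z\in\mathcal Z$, we have $\mathbb E[\partial_zh(z,\xi)]=\{a(z)\}$, where $a(z):=\mathbb E[\nabla_zh(z,\xi)]$. A unique maximizing index at $z$ remains the unique maximizer near $z$. Dominated convergence therefore shows that $a$ is continuous on $\mathcal Z$. The function $H$ is also continuous.

The set $\Lambda$ is bounded, and $R_2^N\le|H_N-H|$. It thus suffices to bound, for each $\epsilon>0$, the probabilities of the following two events.

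The first is that $\|\zeta-a(z)\|\ge\epsilon$ for some $z\in\mathcal Z$ and $\zeta\in\mathbb E_N[\partial_zh(z,\xi)]$. On $K=\mathcal Z\times\{u:\|u\|=1\}$, consider the admissible functions
$$
\frac{\ell(z,tu,\xi)-h(z,\xi)}{t}-a(z)^Tu-\epsilon,\qquad t>0.
$$
At each $(z,u)$, their means tend to $-\epsilon$ as $t\downarrow0$, by dominated convergence. If the event occurs, let $u$ be the unit vector along $\zeta-a(z)$. By (4) and the subgradient inequality, all their sample means at $(z,u)$ are at least $(\zeta-a(z))^Tu-\epsilon\ge0$. Lemma 4.1(ii) gives the bound.

The second is that $|H_N(z)-H(z)|\ge\epsilon$ for some $z\in\mathcal Z$. Apply Lemma 4.1(ii) to the single function $u\,(h(z,\xi)-H(z))-\epsilon$ of $(z,u)\in\mathcal Z\times\{-1,1\}$. □

**Remark 4.1** Theorem 4.2 contains [1, Theorem 4.2], where we understand a continuous distribution to be one with a Lebesgue density. Indeed, by Remark 2.1(c) and the implicit function theorem, the values of $\xi$ producing a tie at a fixed $z$ lie in finitely many $C^1$ hypersurfaces. These are Lebesgue null, and hence $P$-null. This interpretation plays no role in Theorem 4.3.

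We now come to the main theorem. The following condition is [1, Assumption 4.1].

**Assumption 4.1** There are a compact set $\mathcal Z\times\Lambda\subset V$ and a number $N_0$ such that, w.p.1, the SAA problem has a weak KKT pair $(z_N,\lambda_N)\in\mathcal Z\times\Lambda$ for $N\ge N_0$.

**Theorem 4.3** *Let Assumption 2.2 hold, and let $W\subset V$ be compact. For every $\epsilon>0$ there are $C(\epsilon),\beta(\epsilon)>0$ such that, for all $N\ge1$,*
$$
\operatorname{Prob}\big\{\operatorname{dist}(w,S)\ge\epsilon\text{ for some }w\in S_N\cap W\big\}\le C(\epsilon)e^{-N\beta(\epsilon)}. \tag{8}
$$
*If Assumption 4.1 also holds, then any choice of the points $z_N=(x_N,\eta_N)$ in that assumption satisfies*
$$
\operatorname{Prob}\big\{\operatorname{dist}((x_N,\eta_N),Z^*)\ge\epsilon\big\}\le C(\epsilon)e^{-N\beta(\epsilon)} \tag{9}
$$
*with positive constants independent of $N$.*

*Proof* The set $K:=\{w\in W:\operatorname{dist}(w,S)\ge\epsilon\}$ is compact and disjoint from $S$. By Proposition 3.1 with $Q=P$, the family $\{\varphi_v:v\in V\}$ satisfies the hypothesis of Lemma 4.1 on $K$. By Proposition 3.1 with $Q=P_N$, the event in (8) is $B_N$. This proves (8).

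For (9), take $W=\mathcal Z\times\Lambda$ and use $\operatorname{dist}(z_N,Z^*)\le\operatorname{dist}((z_N,\lambda_N),S)$. Increasing $C(\epsilon)$ to at least $e^{N_0\beta(\epsilon)}$ covers $N<N_0$. □

By Remark 2.1, the hypotheses of [1, Theorem 4.3] imply ours, and (9) is its conclusion.

## 5 DC-Approximation

For a fixed $\delta>0$, the DC-approximation of Hong, Yang and Zhang [21] uses the constraint $\mathbb E[h^{\rm DC}(x,\xi)]\le0$, where
$$
h^{\rm DC}(x,\xi):=(c(x,\xi)+\delta)_+-c(x,\xi)_+-\delta\alpha .
$$
Put $D(x,\xi):=\partial_x[(c(x,\xi)+\delta)_+]-\partial_x[c(x,\xi)_+]$. Let $S^{\rm DC}$ and $S_N^{\rm DC}$ be the solution sets, for $Q=P$ and $Q=P_N$, of
$$
\begin{cases}
0\in\nabla f(x)+\lambda\,\mathbb E_Q[D(x,\xi)]+\mathcal N_{\mathcal X}(x),\\
0\le-\mathbb E_Q[h^{\rm DC}(x,\xi)]\perp\lambda\ge0 .
\end{cases} \tag{10}
$$

**Theorem 5.1** *Under Assumption 2.1, w.p.1 every cluster point of every sequence $w_N\in S_N^{\rm DC}$ belongs to $S^{\rm DC}$. Under Assumption 2.2, the bound* (8) *holds for $S^{\rm DC}$ and $S_N^{\rm DC}$ on every compact $W\subset\mathcal X\times\mathbb R_+$.*

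*Proof* Define
$$
q_s(x,d,\xi):=\Big(s+\max_{1\le i\le m}\{c_i(x,\xi)+\nabla_xc_i(x,\xi)^Td\}\Big)_+,
$$
$$
\ell^{\rm DC}(x,d,\xi):=q_\delta(x,d,\xi)+q_0(x,-d,\xi)-2c(x,\xi)_+-\delta\alpha .
$$
The function $\ell^{\rm DC}$ is continuous in $(x,d)$, and convex and $2L(\xi)$-Lipschitz in $d$. Its value at $d=0$ is $h^{\rm DC}(x,\xi)\in[-\delta,\delta]$. Its subdifferential there is $D(x,\xi)$, by (C1) and the convex sum rule.

These are the only properties of $\ell$ used in Proposition 3.1 and Theorems 4.1 and 4.3. Those proofs therefore apply with $(Z,F,h,\partial_zh,\ell)$ replaced by $(\mathcal X,f,h^{\rm DC},D,\ell^{\rm DC})$. □

The sample system (37) of [1] uses a particular element of $\mathbb E_N[D(x,\xi)]$, so its solutions lie in $S_N^{\rm DC}$. Suppose that Remark 2.1(a) holds and that, at each fixed $x$, both positive parts have a unique active piece w.p.1. Then $\mathbb E[D(x,\xi)]=\{\nabla_x\mathbb E[h^{\rm DC}(x,\xi)]\}$ by dominated convergence, and (10) with $Q=P$ is the KKT system (36) of [1].

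## 6 Concluding Remarks

The discontinuity in (3) comes from selecting the active indices. The equivalent system (6) keeps all indices and is continuous. For KKT pairs in a compact set, and under an exponential moment condition, exponential convergence then reduces to a bound on finitely many sums of i.i.d. scalar variables with negative mean.

As in [1, Theorem 4.3], the dependence of the constants on $\epsilon$ is not explicit. A numerical sample size estimate would require further information, such as a lower bound on the violation of (6) at a given distance from $S$.
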